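# Identifying All ε-Best Arms in Linear Bandits: The Exact Leading Constant and the Cost of Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of all ε-best arms among $K$ arms of a $d$-dimensional linear bandit, with error probability $\delta$. Li, Ma, Hua and Zhu (2025) bound the sample complexity by a design quantity $H$ multiplied by $d\log(K/\delta)$ and by gap-dependent factors. We replace $H$ with the characteristic time $T^*$, give a design formula for it, and show that $H/T^*$ is unbounded. Our algorithm uses $(T^*+o(1))\log(1/\delta)$ samples in expectation as $\delta\to0$. At every $\delta$, apart from an iterated logarithm and rounding terms, it uses
$$O\big(T^*\,[\log(1/\delta)+k\min\{k,\log K\}+\log K\,\log(2d+1/\varepsilon)]\big)$$
samples. Here $k$ is the unknown affine dimension of the arms within $2\varepsilon/3$ of the best. A lower bound for adaptive algorithms shows that the term $k\min\{k,\log K\}$ is necessary when $K\ge d^2$.

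**Keywords:** ranking and selection; pure exploration; linear bandits; optimal design

## 1. Introduction

A screening study often has to deliver a shortlist rather than a single winner. In early drug development, for example, every compound close to the most potent one deserves further testing. When candidates are described by features, this leads to the problem of finding all arms of a linear bandit whose means are within $\varepsilon$ of the largest.

The problem contains two tasks.

- *Verification:* To reject an arm, one must exhibit a witness that beats it by more than $\varepsilon$. The cheapest witness need not be the best arm, and it may be an average of several arms.
- *Search:* The learner does not know which witnesses are valid. Finding them can cost far more than checking them.

The main theorem of Li et al. (2025, Theorem 3) bounds the expected cost of their algorithm LinFACT, conditionally on an event of probability at least $1-\delta$, by
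$$O\Big(H\,d\,\xi^{-1}\log(\xi^{-1})\,\log\big(\tfrac K\delta\log\xi^{-2}\big)+d\log\xi^{-1}\Big).\tag{1}$$
Here $H$ is their quantity $(\Gamma^*)^{-1}$, and $16\xi$ is the smallest distance from a mean to the threshold. The hidden constant depends on the geometry of the arms. Their appendix gives the same bound without the factor $\xi^{-1}$. We improve both forms by paying for the two tasks separately.

### 1.1. Main Contributions

- *Exact Verification Cost:* Theorem 1 expresses $T^*$ as a design problem with convex combinations of arms as witnesses. Always $T^*\le H$, and the ratio is unbounded already for four arms in the plane.
- *Improved Upper Bound:* Theorem 3 bounds the unconditional expected cost at every $\delta$. The leading coefficient of $\log(1/\delta)$ is exactly $T^*$. The factors $d$, $\xi^{-1}$ and $\log\xi^{-1}$ that multiply it in (1) disappear, as do the geometric assumptions. Search adds a term governed by $k$, which the algorithm need not know.
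- *Matching Search Cost:* Theorem 2 shows that this term is necessary. For $K\ge d^2$, the optimal worst-case ratio of sample complexity to $T^*$ is $\Theta(\log(1/\delta)+d\min\{d,\log K\})$, in the sense of Corollary 1. In particular, no algorithm is within logarithmic factors of $T^*$, or of $H$, on every instance.

### 1.2. Related Literature

**Pure Exploration.** The characteristic time comes from Garivier and Kaufmann (2016). Degenne et al. (2020) attain it asymptotically in linear bandits with a bounded parameter set. For general problems with $K$ Gaussian arms, Chen et al. (2017) prove $O(T^*[\log(1/\delta)+K^3+K\log(1/D)])$, where $D$ is the Euclidean distance from the mean vector to the alternatives. For the present problem, our bound has leading constant one and is logarithmic in $K$.

**All ε-Best Arms Identification.** Mason et al. (2020) and Al Marjani et al. (2022) treat unstructured arms, where $K=d$. They exhibit a search cost of order $d\,T^*$. The latter paper also computes $T^*$ in that case, using weighted averages of the top arms. Theorem 2 shows that linear structure can raise the search cost to $d^2T^*$. Mason et al. (2022) study the multiplicative version in linear and kernel bandits. Their bound multiplies a design value for pairwise comparisons by $\log(K/\delta)$ and a logarithm of the gap. Remark 1 compares bounds of that type with ours.

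**Estimating the Optimal Value.** Maiti et al. (2026) estimate the best mean on the Euclidean ball to accuracy $\Delta$ with $O(d\Delta^{-2}\log(1/\delta))$ pulls. Meisami (2026) uses moment-matching priors to show that this rate fails on the cube. Theorem 2 is an obstruction of the same kind, obtained from a different construction that tracks the number of arms.

**Techniques.** We borrow the separation of exploration from verification from Karnin (2016) and Chen et al. (2017), and phased elimination from Soare et al. (2014) and Fiez et al. (2019). Optimism and the averaging of allocations appear in Degenne et al. (2019). Replacing a prior by a random sample from it, as in our lower bound, is the soft-covering idea of information theory (Han and Verdú 1993).

## 2. Problem Formulation

**Notations.** The letters $C$ and $c$ denote positive universal constants. An *allocation* is a vector $w\in[0,\infty)^K$. We write
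$$|w|=\sum_iw_i,\qquad V(w)=\sum_iw_ia_ia_i^\top,\qquad \|y\|_w=\sup\{y^\top v:\ v^\top V(w)v\le1\}.$$
Thus $\|y\|_w^2=y^\top V(w)^+y$ on the range of $V(w)$, and $\|y\|_w=\infty$ elsewhere. This quantity is positive for $y\neq0$, nonincreasing in $w$, and lower semicontinuous in $(y,w)$. Also $\|y\|_{\lambda w}=\|y\|_w/\sqrt\lambda$.

**Setting.** Known vectors $a_1,\dots,a_K$ span $\mathbb R^d$. The parameter $\theta\in\mathbb R^d$ is unknown and unrestricted. Pulling arm $A_t$ returns $a_{A_t}^\top\theta+\zeta_t$. In the analysis, arm 1 is a best arm and $\Delta_i=(a_1-a_i)^\top\theta$. Ties are allowed.

**Assumption 1.** Given the past and $A_t$, the noise satisfies $\mathbb E e^{\lambda\zeta_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Definition 1.** Let $G_\gamma=G_\gamma(\theta)=\{i:\Delta_i\le\gamma\}$, and fix $\varepsilon>0$. Arms in $G_\varepsilon$ are *good* and the others are *bad*. The instance is *regular* if no $\Delta_i$ equals $\varepsilon$. Its *contender dimension* is
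$$k=\dim\operatorname{span}\{a_i-a_1:\ i\in G_{2\varepsilon/3}\}\ \le\ \min\{d,\ |G_\varepsilon|-1\}.$$

### 2.1. Probably Approximately Correct Algorithm Framework

**Definition 2.** An algorithm with stopping time $\tau$ and output $\widehat G$ is *$\delta$-PAC* if $\mathbb P_\theta(\tau<\infty,\widehat G\ne G_\varepsilon)\le\delta$ for every $\theta$, and $\tau<\infty$ almost surely for every regular $\theta$.

Our objective is to minimize $\mathbb E_\theta\tau$. We make no claim about running time.

### 2.2. Optimal Design of Experiment

Fix $\eta\in(0,1/100]$. Let $\pi$ be a G-optimal design, so that $|\pi|=1$ and $\|a_i\|_\pi\le\sqrt d$ for all $i$ (Kiefer and Wolfowitz 1960). Define
$$\rho(s,M,b)=\sqrt{2b}+\min\big\{\sqrt d,\ \sqrt s+\sqrt{2\log M}\big\}.$$
The following two tools are proved in Section EC.1.

**Proposition 1 (Batch Estimation).** *For each allocation $w$ there is a procedure $\mathrm{Batch}(w)$ that makes at most $(1+\eta)|w|+Cd\eta^{-2}$ fresh pulls and returns an estimate $\hat\theta$ with the following property. Let $S$ be a union of at most $M$ subspaces of dimension at most $s$, determined before the batch, and let $b>0$. Given the past, with probability at least $1-e^{-b}$,*
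$$|y^\top(\hat\theta-\theta)|\le\rho(s,M,b)\,\|y\|_w\qquad\text{for all }y\in S.$$

**Proposition 2 (Competing with All Allocations).** *Let $N,b>0$.*

*(i) If $|w|\le N$, then $\|y\|_{N\pi}\le\sqrt d\,\|y\|_w$ for all $y$.*

*(ii) For every subspace $U$ of dimension $k'$ there is an allocation $w_U$ with*
$$|w_U|\le CN\eta^{-2}(k'+1)\big(b+\min\{k',\log2K\}\big)$$
*such that, with probability at least $1-e^{-b}$, the estimate $\tilde\theta=\mathrm{Batch}(w_U)$ satisfies*
$$|u^\top(\tilde\theta-\theta)|\le\eta\|u\|_w\qquad\text{for all }u\in U\text{ and all }|w|\le2N.\tag2$$

## 3. Lower Bound and Problem Complexity

Fix a regular $\theta$. For $\kappa>0$, let
$$E_\kappa(w)=\{\theta':(\theta'-\theta)^\top V(w)(\theta'-\theta)<\kappa^2\}.$$
Call $w$ *sufficient* if the good set is constant on $E_{\sqrt2}(w)$, and put
$$T^*=\min\{|w|:\ w\text{ is sufficient}\}.$$
The sufficient allocations form an intersection of closed half-spaces, which is nonempty by regularity. Hence a minimizer $w^*$ exists. By homogeneity, $T^*$ is the usual characteristic time.

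For nonempty $Q\subseteq[K]$, let $W_i(Q)=\operatorname{conv}\{a_j-a_i:j\in Q\}$, and let $\phi(y)=y^\top\theta-\varepsilon$. We say that $w$ *certifies arm $i$ against $Q$ at level $\kappa$* if
$$\begin{cases}\kappa\|y\|_w\le-\phi(y)\ \text{ for all }y\in W_i(Q),&\text{when $i$ is good},\\ \kappa\|y\|_w\le\phi(y)\ \text{ for some }y\in W_i(Q),&\text{when $i$ is bad}.\end{cases}\tag3$$
By convexity, the first condition only has to be checked at the vectors $a_j-a_i$.

**Theorem 1 (Lower Bound, Verification).** *Let $G_{\varepsilon/2}\subseteq Q\subseteq[K]$. An allocation is sufficient if and only if it certifies every arm against $Q$ at level $\sqrt2$. Every sufficient $w$ satisfies*
$$\sqrt2\,\|a_1-a_j\|_w\le\max\{\Delta_j,\ \varepsilon-\Delta_j\}\qquad\text{for all }j.\tag4$$
*Under $\mathcal N(0,1)$ noise, every $\delta$-PAC algorithm has $\mathbb E_\theta\tau\ge T^*\log\frac1{2.4\delta}$.*

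The last assertion is the standard change-of-measure bound. The quantity $H$ of Li et al. is the least $|w|$ satisfying (3) with $Q=[K]$ and $\kappa=\sqrt2$, when each bad arm $i$ must use $y=a_1-a_i$. Therefore $T^*\le H$.

**Proposition 3.** *Let $\varepsilon\le1/4$, $\theta=(1,0)$, and*
$$a_1=(\varepsilon+2\varepsilon^2,1),\quad a_2=(\varepsilon+\varepsilon^2,0),\quad a_3=(0,0),\quad a_4=(-1,0).$$
*Then $T^*\le16\varepsilon^{-2}$ and $H\ge\frac12\varepsilon^{-4}$.*

Since Theorem 3 attains $T^*$, the lower bound $H\log\frac1{2.4\delta}$ stated by Li et al. (2025, Theorem 1) does not hold in general. Bringing a bad arm within $\varepsilon$ of arm 1 need not make it good, because another arm may still beat it by more than $\varepsilon$.

The next theorem measures the cost of search.

**Theorem 2 (Lower Bound, Search).** *Let $1\le k<d\le K$. There is a set of at most $K$ unit vectors spanning $\mathbb R^d$ with the following property. For every $\varepsilon>0$ and $0<\Delta\le\varepsilon/(5\sqrt d)$, there is a finite family $\Theta$ of regular instances, each with contender dimension at most $k$ and*
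$$2\Delta^{-2}\le T^*\le H\le258\,\Delta^{-2},$$
*such that under $\mathcal N(0,1)$ noise every $\delta$-PAC algorithm with $\delta\le1/10$ satisfies*
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathbb E_\theta\tau\ \ge\ c\,\Delta^{-2}\,k\min\{k,\log(eK/d)\}.$$

Theorem 1 and Proposition 3 are proved in Section EC.2, and Theorem 2 in Section EC.3.

## 4. Algorithm and Upper Bound

### 4.1. Algorithm

Our algorithm, LinWIT (**Lin**ear **W**itness **I**dentification and **T**esting), runs in epochs. Epoch $n$ uses $N=2^n$ as a guess for $T^*$ and discards all earlier data. With $L=\log(1/\delta)$, the parameters are
$$\eta=\min\{\tfrac1{100},(d^2/L)^{1/5}\},\qquad R=\lceil\eta^{-1}\log_22d\rceil,\qquad b_0=\log\frac{d(d+R+3)}\eta .$$
Let $h$ be the least nonnegative integer with $2^h\varepsilon\ge\sqrt d$.

**Estimation.** Write $\mathrm{Estimate}(w)$ for $\mathrm{Batch}(\eta^{-2}\rho(1,K^2,b_0)^2\,w)$. For any $K^2$ vectors $y$ chosen beforehand, its errors are all at most $\eta\|y\|_w$ with probability at least $1-e^{-b_0}$.

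**Sampling Rule.** The first subroutine finds a set $Q$ from which witnesses can be built.

> **Algorithm 1. Subroutine: Screening**
>
> 1. Set $Q=[K]$. If $h\ge d$, return $Q$.
> 2. For $\gamma=2^h\varepsilon,\,2^{h-1}\varepsilon,\dots,\varepsilon$:
>    - Find $w$ with $|w|\le N$ and $\|a_i-a_j\|_w\le2\gamma$ for all $i,j\in Q$. If there is none, abandon the epoch.
>    - Let $\hat\theta=\mathrm{Estimate}(w)$. Delete from $Q$ every $i$ with $\max_{j\in Q}(a_j-a_i)^\top\hat\theta>7\gamma/12$.
> 3. Return $Q$.

Write $W_i=W_i(Q)$, $U=\operatorname{span}\{a_i-a_j:i,j\in Q\}$ and $k'=\dim U$. Any two points of $W_i$ differ by a vector in $U$. One estimate on $U$, shared by all arms, therefore reduces the estimation of $\phi$ on $W_i$ to its estimation at a single *anchor* $y_i\in W_i$.

To *reset arm $i$ with $w$* means to choose $y_i\in\arg\min_{y\in W_i}\|y\|_w$, put $s_i=\|y_i\|_w$, and put $x_i=y_i^\top\mathrm{Estimate}(w)$. Arms that are reset together share one call to Estimate.

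> **Algorithm 2. Subroutine: Learning the Allocation**
>
> 1. Obtain $\tilde\theta$ from Proposition 2(ii) with $b=b_0$. Reset all arms with $N\pi$.
> 2. For $r=1,\dots,R$:
>    - Put $\hat\phi_i(y)=x_i+(y-y_i)^\top\tilde\theta-\varepsilon$ for $y\in W_i$.
>    - Give each arm $i\in[K]$ one constraint on $w$. If $\max_{W_i}\hat\phi_i<-2\eta s_i$, require
>    $$(\sqrt2-\eta)\|y\|_w\le2\eta s_i-\hat\phi_i(y)\quad\text{for all }y\in W_i.\tag5$$
>    Otherwise require
>    $$(\sqrt2-\eta)\|y\|_w\le6\eta s_i+\hat\phi_i(y)\quad\text{for some }y\in W_i.\tag6$$
>    - If no $w$ with $|w|\le N$ is feasible, abandon the epoch. Otherwise let $w^{(r)}$ be a feasible allocation with least $|w|$.
>    - Reset with $w^{(r)}$ every arm for which $\min_{y\in W_i}\|y\|_{w^{(r)}}<s_i/2$.
> 3. Return $w^\circ=\dfrac{1}{(1-27\eta)R}\sum_{r=1}^Rw^{(r)}$.

All minima exist by compactness and lower semicontinuity. The constraints are optimistic, so $w^{(r)}$ may fail to certify some arms. Each such failure forces $s_i$ to halve, which can happen at most $\frac12\log_2d$ times per arm. The rescaled average then certifies all arms at once.

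**Stopping Rule and Decision Rule.** The answer rests only on a fresh batch.

> **Algorithm 3. Subroutine: Testing**
>
> 1. Put $\rho_n=\rho\big(k'+1,\,2K^2,\,L+\log(n(n+1))\big)$ and $\rho'=\rho(k'+1,\,2K^2,\,b_0)$.
> 2. Let $v=\frac12(\rho_n+\rho'+1)^2\,w^\circ$ and $\hat\theta=\mathrm{Batch}(v)$.
> 3. Declare $i$ good if $(a_j-a_i)^\top\hat\theta+\rho_n\|a_j-a_i\|_v\le\varepsilon$ for all $j\in[K]$.
> 4. Declare $i$ bad if $y^\top\hat\theta-\rho_n\|y\|_v>\varepsilon$ for some $y\in W_i$.
> 5. If every arm is declared, stop and output the arms declared good.

**The Complete LinWIT Algorithm.** For $n=1,2,\dots$, run Algorithms 1, 2 and 3 with $N=2^n$. Move to the next epoch if the current one is abandoned or ends without stopping.

### 4.2. Upper Bound of the LinWIT Algorithm

Define
$$\ell=\min\{d,\log2K\},\qquad J=\min\{d,\log(2d+1/\varepsilon)\},\qquad \Lambda(k)=k\min\{k,\ell\}+\ell J.$$

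**Theorem 3 (Upper Bound).** *For every $\delta\in(0,1)$, LinWIT is $\delta$-PAC. On every regular instance, with contender dimension $k$,*
$$\mathbb E_\theta\tau\le T^*L+C(T^*+1)\Big[\min\{L,d^{2/5}L^{4/5}\}+\Lambda(k)+\log\log(T^*+3)\Big]+C\,dJ\log(T^*+2).\tag7$$

The proof is in Section EC.4. The last term is the cost of rounding allocations to integer counts.

Dividing by $L$ gives $\limsup_{\delta\to0}\mathbb E_\theta\tau/L\le T^*$, which is optimal by Theorem 1. If $T^*\ge d$ and $k$ is bounded, LinWIT is instance optimal up to logarithmic factors for every $\delta\le1/10$. In the remaining cases the next result describes the worst possible loss.

**Corollary 1.** *Let $d\ge2$, $K\ge d^2$, $\delta\le1/10$ and $\varepsilon=1$, with $\mathcal N(0,1)$ noise. Consider all sets of at most $K$ arms spanning $\mathbb R^d$, and all regular instances with $d\le T^*\le e^{10d}$. The least possible worst-case value of $\mathbb E_\theta\tau/T^*$ is*
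$$\Theta\big(\log(1/\delta)+d\min\{d,\log K\}\big).$$

*Proof.* In this range, $\log\log(T^*+3)\le Cd$ and $dJ\log(T^*+2)\le T^*d\log(d+2)\le CT^*d\ell$. Also $\Lambda(k)\le2d\ell$, so (7) gives the upper bound. For the lower bound, apply Theorem 2 with $k=d-1$ and $\Delta=1/(5\sqrt d)$. Its instances lie in the range, and $\log(eK/d)\ge\frac12\log K$. Theorem 1 supplies the term $\log(1/\delta)$. ∎

**Remark 1.** The search term is tight in the worst case, not on each instance. When $k$ is large and the best arm is cheap to locate, pairwise elimination in the style of Mason et al. (2022) can be faster at moderate $\delta$. Alternating pulls between LinWIT and any other algorithm, both run at level $\delta/2$, costs at most twice the smaller expected stopping time.

## 5. Conclusion

Identifying all ε-best arms costs $T^*\log(1/\delta)$ for verification, plus a search term that does not grow with the confidence. We determined the leading constant exactly and, for $K\ge d^2$, the worst-case order of the search term.

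**Future Research Directions.** For $K$ close to $d$, our bounds differ by the gap between $\log K$ and $\log(eK/d)$. We have not shown that the factor $J$ is needed when $k$ is small. Misspecified and generalized linear models are not treated here.

---

# E-Companion

## EC.1. Proofs of Propositions 1 and 2

### EC.1.1. Proof of Proposition 1

We use two published results.

- *Batson et al. (2012).* For $z_1,\dots,z_K\in\mathbb R^D$ and $\alpha>1$, there are weights $\omega_i\ge0$, at most $\lceil\alpha D\rceil$ of them nonzero, such that
$$\sum_i z_iz_i^\top\preceq\sum_i\omega_iz_iz_i^\top\preceq\Big(\frac{\sqrt\alpha+1}{\sqrt\alpha-1}\Big)^2\sum_i z_iz_i^\top.$$
- *Hsu et al. (2012).* Suppose $\mathbb Ee^{z^\top\zeta}\le e^{\|z\|_2^2/2}$ for all $z$, and let $\Pi$ be an orthogonal projection of rank at most $s$. Then $\|\Pi\zeta\|_2^2\le s+2\sqrt{sb}+2b$ with probability at least $1-e^{-b}$. On that event $\|\Pi\zeta\|_2\le\sqrt s+\sqrt{2b}$.

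Apply the first result to $z_i=\sqrt{w_i}\,(a_i,1)$ with $\alpha=C\eta^{-2}$. The upper-left block gives $\sum_i\omega_iw_ia_ia_i^\top\succeq V(w)$. The last diagonal entry gives $\sum_i\omega_iw_i\le(1+\eta)|w|$. Pull arm $i$ exactly $\lceil\omega_iw_i\rceil$ times, which respects the stated budget.

Let $X$ be the resulting design matrix, $\zeta$ the noise vector, and $\hat\theta$ a least-squares estimate. For $y$ in the range of $V(w)$,
$$y^\top(\hat\theta-\theta)=z_y^\top\zeta,\qquad z_y=X(X^\top X)^+y,\qquad\|z_y\|_2\le\|y\|_w.$$
For other $y$ there is nothing to prove. The pulls are fixed in advance, so iterating Assumption 1 shows that $\zeta$ satisfies the hypothesis of the second result.

The map $y\mapsto z_y$ is linear. Applying the second result to its whole image gives the radius $\sqrt d+\sqrt{2b}$. Applying it to the image of each subspace, with $b+\log M$ in place of $b$, gives a radius of at most $\sqrt s+\sqrt{2\log M}+\sqrt{2b}$. Use whichever is smaller. ∎

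### EC.1.2. Proof of Proposition 2

The two ingredients are forms of Elfving's inequality and of the equivalence theorem for D-optimality on a subspace (see Pukelsheim 2006).

If $\|y\|_w<\infty$, put $\lambda_i=w_ia_i^\top V(w)^+y$. By Cauchy–Schwarz,
$$y=\sum_i\lambda_ia_i,\qquad\sum_i|\lambda_i|\le\sqrt{|w|}\,\|y\|_w.\tag{EC.1}$$
Since $\|a_i\|_{N\pi}\le\sqrt{d/N}$, part (i) follows.

For (ii), the case $k'=0$ is trivial. Otherwise let the columns of $B$ be a basis of $U$. Over allocations with $|q|=1$ and $V(q)$ invertible, minimize
$$F(q)=\log\det\big(B^\top V(q)^{-1}B\big)-\tfrac1d\log\det V(q).$$
The first term is bounded below, and the second tends to $+\infty$ as $V(q)$ becomes singular. So a minimizer $q$ exists.

Put $V=V(q)$ and $\Pi=B(B^\top V^{-1}B)^{-1}B^\top V^{-1}$, which is a projection onto $U$. Differentiation gives
$$-\partial_iF=\|\Pi a_i\|_q^2+\tfrac1d\|a_i\|_q^2,\qquad-\sum_iq_i\,\partial_iF=k'+1.$$
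Moving from $q$ towards the $i$th vertex of the simplex cannot decrease $F$. Hence $\|\Pi a_i\|_q^2\le k'+1$ for every $i$.

Set
$$\rho_U=\min\{\rho(k',1,b),\ \rho(1,K,b)\},\qquad w_U=2N(k'+1)\eta^{-2}\rho_U^2\,q.$$
This allocation has the stated size. Apply Proposition 1 to $U$ or to the lines through the vectors $\Pi a_i$, whichever gives $\rho_U$. With probability at least $1-e^{-b}$,
$$\max_i|(\Pi a_i)^\top(\tilde\theta-\theta)|\le\eta/\sqrt{2N}.$$
For $u\in U$ with $\|u\|_w<\infty$, (EC.1) gives $u=\Pi u=\sum_i\lambda_i\Pi a_i$ with $\sum_i|\lambda_i|\le\sqrt{2N}\|u\|_w$. This proves (2). ∎

## EC.2. Proofs of Theorem 1 and Proposition 3

Let $P_i(Q)=\{\theta':(a_j-a_i)^\top\theta'\le\varepsilon\text{ for all }j\in Q\}$. Let $D_i(Q)$ be the complement of $P_i(Q)$ if $i$ is good, and $P_i(Q)$ itself if $i$ is bad.

**Lemma EC.1.** *An allocation $w$ certifies $i$ against $Q$ at level $\kappa$ if and only if $E_\kappa(w)\cap D_i(Q)=\emptyset$.*

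*Proof.* The supremum and infimum of $y^\top\theta'$ over $E_\kappa(w)$ are $y^\top\theta\pm\kappa\|y\|_w$. This settles the case of a good arm.

Let $i$ be bad, and suppose $y$ satisfies (3). Then $y\ne0$. Since $E_\kappa(w)$ is open, $y^\top\theta'>\varepsilon$ throughout it, so it misses $P_i(Q)$.

Conversely, suppose the open convex set $E_\kappa(w)$ misses the polyhedron $P_i(Q)$, which contains $0$. Separation gives $y\neq0$ with
$$\sup_{\theta'\in P_i(Q)}y^\top\theta'\le y^\top\theta-\kappa\|y\|_w.$$
By linear programming duality, $y=\sum_{j\in Q}\lambda_j(a_j-a_i)$ for some $\lambda\ge0$ such that the supremum equals $\varepsilon\sum_j\lambda_j$. Dividing by $\sum_j\lambda_j>0$ gives (3). ∎

**Proof of Theorem 1.** Arm $i$ is good under $\theta'$ exactly when $\theta'\in P_i([K])$. Lemma EC.1 therefore proves the equivalence for $Q=[K]$.

Let $w$ be sufficient. If $j$ is good, (3) with $y=a_1-a_j$ gives $\sqrt2\|a_1-a_j\|_w\le\varepsilon-\Delta_j$. If $j$ is bad, then throughout $E_{\sqrt2}(w)$ arm 1 is good and arm $j$ is bad. Hence $(a_1-a_j)^\top\theta'>0$ there, and $\sqrt2\|a_1-a_j\|_w\le\Delta_j$. This proves (4).

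Now let $Q\supseteq G_{\varepsilon/2}$. The conditions for good arms only weaken when $[K]$ is replaced by $Q$. For a bad arm $i$, take a witness $y=\sum_j\lambda_j(a_j-a_i)\in W_i([K])$, and move the weight of each $j\notin Q$ to arm 1. Each move raises $\phi(y)$ by $\lambda_j\Delta_j$. Since $\Delta_j>\varepsilon/2$, (4) shows that it raises $\sqrt2\|y\|_w$ by at most the same amount. So $w$ certifies every arm against $Q$.

Conversely, suppose $w$ certifies every arm against $Q$. Take $\theta'\in E_{\sqrt2}(w)$ and put $\mu'=\max_{j\in Q}a_j^\top\theta'$. By Lemma EC.1, $a_i^\top\theta'\ge\mu'-\varepsilon$ holds exactly for $i\in G_\varepsilon(\theta)$. For a good $j\notin Q$, (3) gives
$$\sqrt2\|a_1-a_j\|_w\le\varepsilon-\Delta_j<\Delta_j,$$
so $a_j^\top\theta'\le a_1^\top\theta'\le\mu'$. Thus $\mu'$ is the largest of all $K$ means, and $G_\varepsilon(\theta')=G_\varepsilon(\theta)$.

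For the last assertion we may assume $\mathbb E_\theta\tau<\infty$ and $\delta<1/2.4$. Let $w_i$ be the expected number of pulls of arm $i$. The change-of-measure inequality of Kaufmann et al. (2016, Lemma 1) gives
$$\tfrac12(\theta'-\theta)^\top V(w)(\theta'-\theta)\ge\log\tfrac1{2.4\delta}$$
whenever $\theta'$ has a different good set. Hence $w/\log\frac1{2.4\delta}$ is sufficient. ∎

**Proof of Proposition 3.** Here $G_{\varepsilon/2}=G_\varepsilon=\{1,2\}$. Take $w_1=w_4=8\varepsilon^{-2}$ and $w_2=w_3=0$. Then $\sqrt2\|a_1\|_w$ and $\sqrt2\|a_4\|_w$ are at most $\varepsilon/2$. Since $a_2=-(\varepsilon+\varepsilon^2)a_4$, also $\sqrt2\|a_2\|_w\le\varepsilon^2$. We check (3) with $Q=\{1,2\}$:

- For arms 1 and 2, $\sqrt2\|a_1-a_2\|_w\le\varepsilon/2+\varepsilon^2\le\varepsilon-\Delta_2$.
- For arm 3, $\sqrt2\|a_2-a_3\|_w\le\varepsilon^2=\phi(a_2-a_3)$.
- For arm 4, $\sqrt2\|a_2-a_4\|_w\le1+\varepsilon^2=\phi(a_2-a_4)$.

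So $T^*\le16\varepsilon^{-2}$. In the definition of $H$, arm 3 requires $\sqrt2\|a_1\|_w\le2\varepsilon^2$. Testing with the vector $(0,|w|^{-1/2})$ gives $\|a_1\|_w\ge|w|^{-1/2}$. Hence $H\ge\frac12\varepsilon^{-4}$. ∎

## EC.3. Proof of Theorem 2

We hide a witness along one of many random directions. We then show that an adaptive learner cannot distinguish this from a Gaussian parameter, for which no witness exists.

Put $K_0=K-d+k$, so that $K_0/k\ge K/d$. Let $M=\min\{K_0,\lfloor e^{k/64}\rfloor\}$, and let $C_0$ be a large universal constant. Steps 1–4 treat the case $M\ge C_0k$. In that case put $S=\frac1{100}\log(M/k)$. Then
$$S\ge1\qquad\text{and}\qquad S\ge c\min\{k,\log(eK/d)\}.$$

### EC.3.1. Step 1: Choose the Arms

Let $\nu=\mathcal N(0,I_k)$. Let $\Psi$ consist of the functions
$$\psi(g)=\exp\min\{40S,\ \alpha+\beta^\top g-\tfrac12g^\top\Omega g\},$$
where $\Omega\succeq0$ and each of $|\alpha|$, $\|\beta\|_2$ and $\operatorname{tr}\Omega$ is at most $20S^2$.

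**Lemma EC.2.** *There are $g_1,\dots,g_M$ spanning $\mathbb R^k$, with $\frac34\sqrt k\le\|g_j\|_2\le\frac54\sqrt k$, such that*
$$Z:=\sup_{\psi\in\Psi}\Big(\int\psi\,d\nu-\frac1M\sum_j\psi(g_j)\Big)\le\frac1{20}.$$

*Proof.* Draw the $g_j$ independently from $\nu$. They span $\mathbb R^k$ almost surely. By the chi-square tail bounds, the norm condition fails with probability at most $2Me^{-k/32}\le2/M$.

Let $\chi_j$ be independent random signs. The map $x\mapsto e^{\min\{40S,x\}}$ is $e^{40S}$-Lipschitz. Symmetrization and contraction (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9) give
$$\mathbb EZ\le\frac{2e^{40S}\cdot20S^2}M\ \mathbb E\Big[\Big|\sum_j\chi_j\Big|+\Big\|\sum_j\chi_jg_j\Big\|_2+\Big\|\sum_j\chi_jg_jg_j^\top\Big\|_{\rm op}\Big].$$
The first two expectations are at most $\sqrt M$ and $\sqrt{Mk}$. For a unit vector $z$, the variables $\chi_j(g_j^\top z)^2$ are independent, centered and subexponential. Bernstein's inequality on a $\frac14$-net of the sphere, of size at most $9^k$, bounds the third expectation by $C(\sqrt{Mk}+k)$. Therefore
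$$\mathbb EZ\le CS^2e^{40S}\sqrt{k/M}=CS^2e^{-10S}\le\tfrac1{60}$$
when $C_0$ is large. The class $\Psi$ contains a constant function, so $Z\ge0$. Markov's inequality gives $\mathbb P(Z>1/20)\le1/3$, and a suitable choice exists. ∎

The arms are $u_j=g_j/\|g_j\|_2$, placed in the first $k$ coordinates, together with $e_{k+1},\dots,e_d$. There are at most $K$ of them.

### EC.3.2. Step 2: Choose the Instances

Put $\sigma=\Delta/\sqrt k$ and
$$\theta(g)=(\sigma g,\ \Delta/2-\varepsilon,\ -2\varepsilon,\dots,-2\varepsilon),\qquad\Theta=\{\theta(g_j):j\le M\}.$$
Under $\theta(g_j)$, the arm $u_j$ is best, with mean in $[3\Delta/4,5\Delta/4]$. The gaps are as follows:

- Each $u_i$ has gap at most $5\Delta/2\le\varepsilon/2$.
- Arm $e_{k+1}$ has gap in $[\varepsilon+\Delta/4,\ \varepsilon+3\Delta/4]$.
- Every remaining arm has gap above $2\varepsilon$.

The instance is thus regular, with contender dimension at most $k$.

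The allocation $32d\varepsilon^{-2}\pi$ makes $\sqrt2\|a-a'\|_w\le\varepsilon/2$ for all arms $a,a'$. This meets every constraint defining $H$ except the one for the bad arm $e_{k+1}$. Adding weight $128\Delta^{-2}$ to each of $u_j$ and $e_{k+1}$ gives $\sqrt2\|u_j-e_{k+1}\|_w\le\Delta/4$, which meets that one too. Hence $H\le258\Delta^{-2}$.

Raising coordinate $k+1$ by $\Delta$ makes $e_{k+1}$ good. Hence $T^*\ge2\Delta^{-2}$.

Under $\theta(g)$ with $g\sim\nu$, arm $e_{k+1}$ is good unless $\max_ju_j^\top g>\sqrt k/2$. That event has probability at most $Me^{-k/8}\le1/20$.

### EC.3.3. Step 3: Compare the Transcripts

Fix an algorithm. Record its random seed and its first $n=\lfloor S/\sigma^2\rfloor$ pulls and rewards, continuing with a fixed arm if it stops early. Let $\mathbb P_0$ be the law of this transcript when $g\sim\nu$. Let $\mathbb P_1$ be its law when $g$ is uniform on $\{g_1,\dots,g_M\}$.

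Given the past, the choice of arm does not depend on $g$. So under the prior $\nu$ the posterior is $\mathcal N(m,\Sigma)$, where $\Sigma=(I+\Omega)^{-1}$ and $\Omega$ is $\sigma^2$ times the sum of $u_ju_j^\top$ over the pulls of the arms $u_j$. In particular $\operatorname{tr}\Omega\le S$.

Let $f$ be the density of the posterior with respect to $\nu$. Then
$$\log f(g)=\tfrac12\log\det(I+\Omega)-\tfrac12m^\top(I+\Omega)m+m^\top(I+\Omega)g-\tfrac12g^\top\Omega g.\tag{EC.2}$$
Bayes' formula gives $d\mathbb P_1/d\mathbb P_0=\frac1M\sum_jf(g_j)$.

By the law of total variance,
$$\mathbb E_0\|m\|_2^2=\mathbb E_0\operatorname{tr}(I-\Sigma)\le S.$$
Hence $\|m\|_2^2\le20S$ with probability at least $19/20$. On this event the constant term of (EC.2) has absolute value at most $20S^2$, and $\|(I+\Omega)m\|_2\le20S^2$. Therefore $\min\{f,e^{40S}\}\in\Psi$, and Lemma EC.2 yields
$$\frac{d\mathbb P_1}{d\mathbb P_0}\ge1-\int(f-e^{40S})_+\,d\nu-\frac1{20}.\tag{EC.3}$$

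Under the joint law of $g\sim\nu$ and the transcript, write $g=m+\Sigma^{1/2}z$, where $z$ is standard normal and independent of the transcript. Since $\Sigma\preceq I$,
$$\log f(g)=\tfrac12\big(\log\det(I+\Omega)+\|g\|_2^2-\|z\|_2^2\big)\le\tfrac S2+\tfrac12\|m\|_2^2+m^\top\Sigma^{1/2}z.$$
So $\mathbb E(\log f(g))_+\le S+\sqrt S\le2S$. By Markov's inequality,
$$\mathbb E_0\int(f-e^{40S})_+\,d\nu\le\mathbb P(\log f(g)>40S)\le\tfrac1{20}.$$
Combining this with (EC.3) gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\mathbb E_0\Big(1-\frac{d\mathbb P_1}{d\mathbb P_0}\Big)_+\le\frac3{20}.$$

### EC.3.4. Step 4: Bound the Expected Sample Complexity

Let $\mathcal A$ be the event that the algorithm stops by time $n$ and excludes $e_{k+1}$. Step 2 and the $\delta$-PAC property give $\mathbb P_0(\mathcal A)\le\delta+1/20\le0.15$. By Step 3, $\mathbb P_1(\mathcal A)\le0.3$.

Under $\mathbb P_1$, including $e_{k+1}$ is an error. Hence $\mathbb P_1(\tau\le n)\le0.4$, and the average of $\mathbb E_\theta\tau$ over $\Theta$ is at least
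$$0.6(n+1)\ge0.6\,Sk\Delta^{-2}.$$

### EC.3.5. Step 5: Few Arms

If $M<C_0k$, then $\min\{k,\log(eK/d)\}\le C$, so a bound of $ck\Delta^{-2}$ suffices. Take instead $M=k$, $g_j=\sqrt k\,e_j$ and $S=1/16$, and let $\nu$ be the point mass at $0$. The conclusions of Step 2 still hold.

Let $n_j$ be the number of pulls of $u_j$ among the first $n$. The Kullback–Leibler divergence from $\mathbb P_0$ to the transcript law under $\theta(g_j)$ is $\frac12\Delta^2\,\mathbb E_0n_j$. These divergences average to at most $S/2$. Convexity and Pinsker's inequality give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt S/2<3/20$. Step 4 now applies unchanged. ∎

## EC.4. Proof of Theorem 3

### EC.4.1. Preliminary: Clean Epochs

The test uses only vectors in the lines spanned by the differences $a_j-a_i$ and in the spaces $\operatorname{span}W_i$. These are at most $2K^2$ subspaces of dimension at most $k'+1$, and they are determined before the test batch.

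Call an epoch *clean* if the batches it actually draws satisfy the following:

- Each call $\mathrm{Estimate}(w)$ has error at most $\eta\|y\|_w$ on the vectors $y$ for which it is used. These are the arm differences in Algorithm 1 and the new anchors in Algorithm 2.
- The estimate $\tilde\theta$ satisfies (2).
- The test batch has error at most $\rho'\|y\|_v$ on the subspaces above.

An epoch draws at most $d+R+3$ batches. By Propositions 1 and 2, given the past, it is unclean with probability at most $(d+R+3)e^{-b_0}=\eta/d$.

### EC.4.2. Step 1: Correctness

Fix any $\theta$. Whatever happened earlier, the errors of the test batch in epoch $n$ are at most $\rho_n\|y\|_v$, except with probability $\delta/(n(n+1))$. When they are, an arm declared good has $\Delta_i\le\varepsilon$. An arm declared bad has $\Delta_i\ge y^\top\theta>\varepsilon$ for some $y\in W_i$. Summing over $n$ bounds the error probability by $\delta$.

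From now on $\theta$ is regular. Almost sure termination will follow from (7).

### EC.4.3. Step 2: Screening

**Lemma EC.3.** *Consider a clean epoch with $h<d$. If Algorithm 1 returns $Q$, then $G_{\varepsilon/2}\subseteq Q\subseteq G_{2\varepsilon/3}$. If $N\ge T^*$, it does return.*

*Proof.* At scale $\gamma$, differences within $Q$ are estimated with error at most $2\eta\gamma\le\gamma/12$. So no arm with $\Delta_i\le\gamma/2$ is deleted, and in particular arm 1 stays. Comparison with arm 1 deletes every arm with $\Delta_i>2\gamma/3$. This proves the inclusions.

At the first scale, $w=\pi$ is feasible because $\gamma\ge\sqrt d$. At any later scale, all $i\in Q$ have $\Delta_i\le4\gamma/3$. As $\gamma\ge\varepsilon$, (4) gives
$$\|a_i-a_j\|_{w^*}\le\frac{8\gamma}{3\sqrt2}<2\gamma\qquad(i,j\in Q).$$
Hence $w^*$ is feasible when $N\ge T^*$. ∎

If $h\ge d$, then $Q=[K]$. In both cases, the set $Q$ returned in a clean epoch satisfies the hypothesis of Theorem 1.

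### EC.4.4. Step 3: The Learned Allocation

**Lemma EC.4.** *Consider a clean epoch that reaches Algorithm 2. If $N\ge T^*$, that subroutine returns. Whenever it returns, $w^\circ$ is sufficient and $|w^\circ|\le T^*/(1-27\eta)$.*

*Proof.* At any moment, $s_i=\|y_i\|_{w'}$ for some $w'$ with $|w'|\le N$, and $|x_i-y_i^\top\theta|\le\eta s_i$. Let $y\in W_i$ and $|w|\le N$. Then $y-y_i\in U$ and $\|y-y_i\|_{w+w'}\le\|y\|_w+s_i$. Applying (2) with the allocation $w+w'$ gives
$$|\hat\phi_i(y)-\phi(y)|\le\eta\|y\|_w+2\eta s_i.\tag{EC.4}$$

*The optimal allocation is feasible.* Suppose $N\ge T^*$. By Theorem 1, $w^*$ satisfies (3) at level $\sqrt2$.

If $i$ is bad, (EC.4) gives a $y\in W_i$ with
$$0\le(\sqrt2-\eta)\|y\|_{w^*}\le\hat\phi_i(y)+2\eta s_i.$$
So arm $i$ receives constraint (6), and $w^*$ satisfies it.

If $i$ is good, (EC.4) shows that $w^*$ satisfies (5). Should the arm receive (6) instead, take $y$ with $\hat\phi_i(y)\ge-2\eta s_i$. At this $y$ the right side of (5) is at most that of (6), so (6) holds as well.

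Thus the epoch is not abandoned, and $|w^{(r)}|\le T^*$ in every round. When $N<T^*$, the last inequality follows from $|w^{(r)}|\le N$. This proves the bound on $|w^\circ|$.

*An arm that is not reset is certified.* Suppose arm $i$ is not reset in round $r$, and write $w=w^{(r)}$. Then $s_i\le2\|y\|_w$ for every $y\in W_i$.

If the arm received (5), then (EC.4) gives
$$(\sqrt2-10\eta)\|y\|_w\le-\phi(y)\qquad\text{for all }y\in W_i.$$
Taking $y=a_1-a_i$ shows that $i$ is good.

If the arm received (6), then (EC.4) gives
$$(\sqrt2-18\eta)\|y\|_w\le\phi(y)\qquad\text{for some }y\in W_i.$$
This $y$ is nonzero, so $\phi(y)>0$ and $i$ is bad.

In both cases $w^{(r)}$ certifies $i$ at level $\sqrt2-18\eta$.

*Resets are rare.* Let $s_i^0$ be the initial value of $s_i$. If $s_i^0=0$, the arm is never reset again. Otherwise, Proposition 2(i) gives
$$s_i^0\le\|y\|_{N\pi}\le\sqrt d\,\|y\|_w\qquad(y\in W_i,\ |w|\le N).$$
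So $s_i$ never falls below $s_i^0/\sqrt d$. Each reset at least halves $s_i$, so arm $i$ is reset in at most $\frac12\log_2d\le\eta R$ rounds.

*Averaging.* Fix $i$ and $\theta'\in D_i(Q)$. By Lemma EC.1, in at least $(1-\eta)R$ rounds,
$$(\theta'-\theta)^\top V(w^{(r)})(\theta'-\theta)\ge(\sqrt2-18\eta)^2.$$
In the other rounds the left side is nonnegative. Since $V$ is linear in $w$,
$$(\theta'-\theta)^\top V(w^\circ)(\theta'-\theta)\ge\frac{(1-\eta)(\sqrt2-18\eta)^2}{1-27\eta}\ge2.$$
Lemma EC.1 and Theorem 1 show that $w^\circ$ is sufficient. ∎

**Lemma EC.5.** *A clean epoch that reaches the test stops. In particular, every clean epoch with $N\ge T^*$ stops.*

*Proof.* We have $\sqrt2\|y\|_{w^\circ}=(\rho_n+\rho'+1)\|y\|_v$, and the test errors are at most $\rho'\|y\|_v$. Apply Theorem 1 to the sufficient allocation $w^\circ$.

With the set $[K]$, it shows that every good arm is declared good. With the set $Q$, it gives each bad arm a nonzero $y\in W_i$ for which
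$$y^\top\hat\theta-\rho_n\|y\|_v\ge\varepsilon+\|y\|_v>\varepsilon.$$
So every bad arm is declared bad. The second claim follows from Lemmas EC.3 and EC.4. ∎

### EC.4.5. Step 4: Sample Count in One Epoch

Set $w^\circ=0$ if the epoch is abandoned, and $k'=0$ if it is abandoned during screening. Since $K\ge d$, we have $\log2d\le\min\{\ell,J\}$. Also $b_0\le C\eta^{-1}\log2d$, and the epoch draws at most $CJ/\eta$ batches. The following bounds hold whether or not the epoch is clean.

- Rounding adds at most $C\eta^{-3}dJ$ pulls in total. The remaining items exclude it.
- Each call to Estimate costs at most $CN\eta^{-2}(b_0+\ell)\le CN\eta^{-3}\ell$. Together these calls cost at most $CN\eta^{-4}\ell J$.
- The batch for $\tilde\theta$ costs at most $CN\eta^{-3}\Lambda(k')$. Here we use $\min\{k',\log 2K\}=\min\{k',\ell\}$ and $k'\log2d\le\Lambda(k')$. The latter holds because $k'\log 2d$ is at most $k'\ell$ when $k'\ge\ell$, and at most $\ell J$ otherwise.
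- The test costs at most $(1+\eta)|v|$, and $|w^\circ|\le2N$. The inequality $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$ gives
$$\tfrac12(\rho_n+\rho'+1)^2\le(1+\eta)\big(L+\log(n(n+1))\big)+C\eta^{-2}\Lambda(k').$$

Hence epoch $n$ makes at most
$$(1+3\eta)|w^\circ|L+C\,2^n\big[\log(n+1)+\eta^{-4}\Lambda(k')\big]+C\eta^{-3}dJ\tag{EC.5}$$
pulls.

Always $\Lambda(k')\le2d\ell$. If $h\ge d$, the definition of $h$ gives $d\le CJ$, so $\Lambda(k')\le C\Lambda(k)$. If $h<d$, then $k'\le k$ in a clean epoch by Lemma EC.3. In either case,
$$\mathbb E[\Lambda(k')\mid\text{earlier epochs}]\le C\Lambda(k)+\frac\eta d\cdot2d\ell\le C\Lambda(k).\tag{EC.6}$$

### EC.4.6. Step 5: Bound the Expected Total Samples

Let $n^*$ be the least $n\ge1$ with $2^n\ge T^*$, so that $2^{n^*}\le2(T^*+1)$. Let $p_n$ be the probability of reaching epoch $n$. Lemma EC.5 gives $p_{n^*+j}\le100^{-j}$. Therefore
$$\sum_np_n\le C\log(T^*+2),\qquad\sum_np_n2^n\le C(T^*+1),$$
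$$\sum_np_n2^n\log(n+1)\le C(T^*+1)\log\log(T^*+3).$$

Consider the first term of (EC.5). At most one clean epoch reaches the test, and by Lemma EC.4 it contributes at most $(1+C\eta)T^*L$. The unclean epochs contribute, in expectation, at most
$$CL\sum_np_n\,\eta\,2^n\le C\eta(T^*+1)L.$$
Adding the other terms of (EC.5) and using (EC.6),
$$\mathbb E_\theta\tau\le T^*L+C(T^*+1)\big[\eta L+\eta^{-4}\Lambda(k)+\log\log(T^*+3)\big]+C\eta^{-3}dJ\log(T^*+2).$$

The choice of $\eta$ gives $\eta L\le\min\{L,d^{2/5}L^{4/5}\}$. If $\eta=1/100$, this proves (7).

Otherwise $\eta^{-4}d^2=\eta L$. Since $\Lambda(k)\le2d^2$, $dJ\le d^2$ and $\log(T^*+2)\le T^*+1$, both terms with negative powers of $\eta$ are then at most $C(T^*+1)\eta L$. Thus (7) holds in this case too. ∎
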